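# THREE SOURCES SUFFICE: INTEGRATING BIASED QUANTILE ESTIMATES WITHOUT NEGATIVE TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A site that estimates one quantile can borrow estimates from other sites. If their biases are unrestricted, every such rule loses to the target-only estimator somewhere. We show that this impossibility depends on the *directions* of the biases being deterministic. Let the magnitudes be arbitrary, and suppose only that each sign pattern has probability at least $p$. For every $p>0$, three sources yield an estimator with strictly smaller mean squared error, and an interval of the usual length with strictly higher coverage. Two sources yield no gain that is uniform in the parameter, even with fair signs. With fair signs and many well-aligned sources, any estimator can be made free of negative transfer at an exponentially small cost. The best possible worst-case ratio to the risk of the oracle weights is of order $\sqrt K$ for $K$ sources, and it is attained without negative transfer. The results are exact in the Gaussian limit model, and the three-source procedure carries over to locally private quantile estimators.

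## 1 INTRODUCTION

**Motivation.** The paper *Privacy-Aware Data Integration for Enhanced Quantile Inference under Heterogeneity*, cited below as [A], combines locally private quantile estimates from a target site and $K$ source sites. Its oracle weights minimize

$$\mathcal L(\mathbf w)=\sum_{k=0}^K w_k^2\sigma_k^2/n_k+\lambda\sum_{k=0}^K w_k^2b_k^2,\tag{1.1}$$

where $b_k$ is the shift of site $k$ from the target. The squared bias of a weighted estimator is $(\sum w_kb_k)^2$, so (1.1) drops the cross terms. With $\lambda=1$, it is the exact asymptotic risk when the shifts have fixed magnitudes and independent fair signs. This suggests a question.

> If the shifts can have any size but their signs are uncertain, can integration be guaranteed to help? How many sources, and how much uncertainty, does this take?

**Challenges.** Guarantees against negative transfer usually come from James–Stein shrinkage, which needs a parameter of dimension three or more. A quantile is a scalar. When the signs are almost deterministic, the cross terms do not cancel, so the usual quadratic calculation fails. Even with fair signs, both estimators of [A] can have about four times the risk of ignoring the sources (Proposition 4.1).

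**Contributions.**

- We prove that three sources and *any* positive amount of sign uncertainty suffice (Theorem 4.1). The signs may be dependent and heavily skewed, and no moments are assumed. Two sources do not suffice (Theorem 4.2).
- For fair or moderately skewed signs, we give explicit weights with an explicit guaranteed gain (Theorem 4.3). They use no variance estimate from the sources.
- For fair signs, we construct an interval onto which any estimator can be projected to remove negative transfer (Theorem 4.4). We use it to show that the price of not knowing the oracle weights is of exact order $\sqrt K$ (Theorem 4.5).

Section 2 reviews earlier work, Section 3 defines the procedures, and Section 4 states the results. Section 5 evaluates one of the bounds. Appendices A–C contain the assumptions for the private setting, the lemmas and the proofs.

## 2 RELATED WORK

**Data integration.** For a scalar with unrestricted deterministic bias, admissibility of the normal mean rules out a uniform improvement; see Oberst et al. (2022). Meng & Li (2026) show that honest intervals cannot beat the target-only rate when discrepancies are unrestricted. Chakraborty & Maity (2026) study the cost of adapting to deterministic biases. Safe shrinkage is available for vector parameters (Green & Strawderman, 1991; Jing et al., 2026). Random shifts appear in Pocock (1976), Jeong & Rothenhäusler (2024), and García Meixide & Ríos Insua (2026), where centering lets the shifts cancel. Theorem 4.1 needs no centering.

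**Common means and admissibility.** The closest results are those of Brown & Cohen (1974) and Cohen & Sackrowitz (1974). They improve a normal sample mean, or its interval, using a second normal sample of size at least three with the same mean and an unknown variance. The threshold three is therefore classical for centered, identically distributed normal errors. We show that it survives when normality, equal scales, independence and centering are all removed. Our converse uses the method of Blyth (1951) and the link between admissibility and recurrence found by Brown (1971).

**Other tools.** Recentering a confidence set to gain coverage follows Hwang & Casella (1982). Clipping an estimator to limit its risk goes back to Efron & Morris (1971). Bounding a loss by a multiple of an e-value at every parameter value is an idea of Grünwald (2023).

## 3 METHODOLOGY

### 3.1 PROBLEM DESCRIPTION

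In [A], site $k$ runs the randomized-response recursion of Liu et al. (2023) with response rate $r_k$. Its estimate $\widehat\theta_k$ of the $\tau$-quantile $\theta_k=\theta_0+b_k$ satisfies

$$\sqrt{n_k}(\widehat\theta_k-\theta_k)\xrightarrow{d}\mathcal N(0,\sigma_k^2),\qquad \sigma_k^2=\frac{1-r_k^2(2\tau-1)^2}{4r_k^2f_k^2(\theta_k)}.\tag{3.1}$$

Measure all quantities in units of the target's standard error. We study the model

$$Y_0=\theta+Z,\qquad Y=\theta\mathbf 1+X\in\mathbb R^K,\qquad Z\sim\mathcal N(0,1)\text{ independent of }X.\tag{3.2}$$

The limit of (3.1) is the case $X=b+\varepsilon$, with independent $\varepsilon_k\sim\mathcal N(0,\nu_k^2)$. Below, $\circ$ and $|x|$ denote the coordinatewise product and absolute value.

**Definition 1.** *A random vector $X$ is $p$-reversible if it is distributed as $\xi\circ U$, where $\mathbb P(\xi=v\mid U)\ge p$ for every $v\in\{\pm1\}^K$. It is symmetric if this holds with $p=2^{-K}$.*

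One may always take $U=|X|$. Rescalings and subvectors remain $p$-reversible. If $b=\xi\circ U$ is $p$-reversible, so is $b+\varepsilon=\xi\circ(U+\xi\circ\varepsilon)$, because $\xi\circ\varepsilon$ is independent of $(\xi,U)$. For example, an adversary may choose any three shifts, after which each is reversed independently with probability $0.01$. Then $p=10^{-6}$.

We write $P_{\theta,a}$ for the Gaussian model in which $b=\xi\circ a$, with $a\in[0,\infty)^K$ and fair independent signs. For $\lambda=1$, the minimum of (1.1) in our units is

$$\mathcal L^*(a)=\frac1{1+J^*},\qquad J^*=\sum_{k=1}^K\frac1{\nu_k^2+a_k^2}.$$

Mean squared error (MSE) and coverage always average over the signs as well as the data. The target-only estimator has MSE $1$. Fix $\alpha\in(0,1)$, let $z$ be the upper $\alpha/2$ normal quantile, and let $\phi$ be the standard normal density.

### 3.2 THREE-SOURCE ESTIMATOR

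A function $g$ and constants $A\ge1$, $\eta>0$ determine the following procedure.

---

**Algorithm 1** Correction of the target estimate

1. Set $g_A(x)=A^{-1}g(x/A)$.
2. Output the estimate $\widehat\theta_g=Y_0+\eta\,g_A(Y-Y_0\mathbf 1)$.
3. Solve $t=Y_0+\eta\,g_A(Y-t\mathbf 1)$ and output the interval $I_g=[t-z,t+z]$.

---

We now define $g$ from the first three sources. Let $v_1,\dots,v_4$ be the vectors $(1,\pm1,\pm1)$. Put $\Lambda=2p^{-4}$ and $\ell=(\Lambda^2-1)/4$. Let $\mu_{j,s}$ be the centered Gaussian density on $\mathbb R^3$ with covariance $I+\ell\sum_{i<j}v_iv_i^\top+sv_jv_j^\top$. With $\partial_v=v^\top\nabla$, set

$$g_0(x)=-\frac12\sum_{j=1}^4p^{-j}\int_0^\ell(\partial_{v_j}\mu_{j,s})(v_j\circ x)\,ds,\qquad g(x)=\sum_{i\ge0}\Lambda^{-i}g_0(x/\Lambda^i).\tag{3.3}$$

The idea is as follows. A correction that gains at one configuration must lose elsewhere on the line through it in direction $\mathbf 1$. We repay that loss with a gain $1/p$ times larger at a sign-reversed configuration. Four such steps multiply the loss by $p^{-4}$, but spread it over a region of radius $\Lambda$, which dilutes it by $\Lambda^{-3}$. A gain of order $\Lambda^{-2}$ is available at that scale. For large $\Lambda$ the loss can therefore be repaid, and the process repeats.

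### 3.3 POOLED WEIGHTED ESTIMATOR

For $d>2$ and $\widehat b_k=Y_k-Y_0$, define

$$\widehat\theta_{\rm pool}=Y_0+\frac{(d-2)\,K^{-1}\sum_k\widehat b_k}{d+7+K^{-1}\sum_k\widehat b_k^2}.\tag{3.4}$$

This is a weighted estimator in the sense of [A], except that all sources share one estimate of the squared shift.

### 3.4 CLIPPED ESTIMATOR

Suppose first that $K\ge360^2$; we have not optimized this constant. Let $m=\lceil360\sqrt K\rceil$, and let $|x|_{(m)}$ be the $m$-th smallest coordinate of $|x|$. Let $\chi$ denote truncation to $[-3,3]$, and put

$$T_s(x)=\frac1{\sqrt K}\sum_k\frac{x_k}{s+|x_k|},\qquad g(x)=\int_{1+|x|_{(m)}}^\infty\chi(T_s(x))\frac{ds}{s^2}.\tag{3.5}$$

Run Algorithm 1 with this $g$ and the constants $A,\eta,\gamma$ of Lemma B.1. With $H(x)=A+|x|_{(m)}$, define

$$e(u,x)=\frac{e^{u^2/4}}2H(x)\int_{H(x)}^\infty e^{T_s(x)^2/4}\frac{ds}{s^2},\qquad R(t)=\frac{\gamma\,e(Y_0-t,\,Y-t\mathbf 1)}{2H(Y-t\mathbf 1)^2}.$$

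The function $R$ spends half of the gain earned by Algorithm 1. Set

$$\mathcal S=\{u:(u-t)^2\le(\widehat\theta_g-t)^2+R(t)\text{ for all }t\},\qquad I_{\rm clip}=\operatorname{conv}\{t\in I_g:R(t)\le1\}.$$

Then $\mathcal S$ is a closed interval containing $\widehat\theta_g$. For an estimator $\delta$, let $\delta_{\rm clip}$ be its projection onto $\mathcal S$. For $3\le K<360^2$, use (3.3) with $p=1/8$, and set $\mathcal S=\{\widehat\theta_g\}$ and $I_{\rm clip}=I_g$.

## 4 THEORETICAL PROPERTIES

Random signs alone do not make the existing weights safe.

**Proposition 4.1** (Plug-in weights). *Let $\nu_k=1$ and $a_k=B$ for all $k$. Consider the adaptive or the conservative estimator of [A], with known variances and fixed tuning constants $\lambda>0$ and $\mathcal C$. Under $P_{\theta,a}$,*

$$\lim_{B\to\infty}B^2(\mathrm{MSE}-1)=K\Big(\frac2\lambda+\frac1{\lambda^2}\Big),\qquad\liminf_{B\to\infty}\,\liminf_{K\to\infty}\,\mathrm{MSE}\ge4.$$

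The next theorem is our main result.

**Theorem 4.1** (Three sources suffice). *Let $K\ge3$ and $p\in(0,1/8]$. There are $A,\eta,c>0$, depending only on $p$ and $\alpha$, such that Algorithm 1 with (3.3) satisfies*

$$\mathbb E(\widehat\theta_g-\theta)^2\le1-\Gamma,\qquad\mathbb P(\theta\in I_g)\ge1-\alpha+\Gamma,\qquad\Gamma=c\,\mathbb E\big(1+\max_{k\le3}|X_k|\big)^{-2}>0,$$

*for every $\theta$ and every $p$-reversible $X$.*

No such estimator exists for deterministic shifts. Indeed, fixing the source parameters turns any rule into a randomized estimator of one normal mean, and $Y_0$ is admissible. The number three cannot be lowered either, and arbitrarily distant sources do not count toward it.

**Theorem 4.2** (Two sources do not). *Fix $\nu_k>0$, an integer $1\le j\le\min(K,2)$, a vector $a^0\in[0,\infty)^j$ and $B<\infty$. Let $\Theta$ consist of all $(\theta,a)$ with $(a_1,\dots,a_j)=a^0$ and $a_k\ge B$ for $k>j$.*

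*(a) If $\delta$ has MSE at most $1$ under every $P_{\theta,a}$, then $\inf_\Theta\mathbb E(\delta-Y_0)^2=0$. Hence $\sup_\Theta\mathrm{MSE}(\delta)=1$.*

*(b) If an interval $I$ always has length at most $2z$, and has coverage at least $1-\alpha$ under every $P_{\theta,a}$, then $\sup_\Theta\mathbb E|I|=2z$.*

In particular, for $K\le2$, the only translation-equivariant estimator without negative transfer is $Y_0$.

The gain in Theorem 4.1 is very small for small $p$. With more balanced signs, (3.4) gives a substantial one.

**Theorem 4.3** (Explicit gain). *Let $\bar X=K^{-1}\sum X_k$ and $Q=K^{-1}\sum X_k^2$. If $\mathbb E(\bar X^2\mid Q)\le Q/d$ for some $d>2$, then*

$$\mathbb E(\widehat\theta_{\rm pool}-\theta)^2\le1-\frac{(d-2)^2}{d}\,\mathbb E\frac1{d+8+Q}.$$

Symmetric errors satisfy the condition with $d=K$. If the signs are independent given $U$, with means in $[-\rho,\rho]$, expanding the square gives $d=K/\{1+(K-1)\rho^2\}$. Two symmetric sources together with the constant "source" $Y_3=0$ satisfy it with $d=3$. That gain fades as $|\theta|\to\infty$, which is why Theorem 4.2 takes a supremum over $\theta$.

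One very distant source can erase the gain of (3.4). Clipping avoids this. Let $J(x)=\sum_k(1+x_k^2)^{-1}$, a soft count of the well-aligned sources.

**Theorem 4.4** (Any estimator can be made safe). *There are $C,c>0$, depending only on $\alpha$, such that for every $K\ge3$, every symmetric $X$, every $\theta$ and every estimator $\delta$,*

$$\mathrm{MSE}(\delta_{\rm clip})<1,\qquad\mathrm{MSE}(\delta_{\rm clip})\le\mathrm{MSE}(\delta)+C\,\mathbb E\,e^{-cJ(X)^2/K}.$$

*The interval $I_{\rm clip}$ has coverage above $1-\alpha$, is never longer than $2z$, and satisfies $\mathbb E|I_{\rm clip}|\le C\,\mathbb E\min\{1,\sqrt K/J(X)\}$.*

Suppose that $K_1$ sources are unbiased with $\nu_k=1$, while the others have arbitrary magnitudes. By Hoeffding's inequality, clipping costs at most $Ce^{-cK_1^2/K}$. This is $o(1/K)$ once $K_1\gg\sqrt{K\log K}$. If $K_1\asymp K$, the interval has expected length $O(K^{-1/2})$. Validity needs no gap between small and large shifts.

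**Theorem 4.5** (The price of the oracle weights). *Let $K\ge3$ and $\min_k\nu_k\ge\nu>0$. There is an estimator with MSE below $1$ for every symmetric $X$, and with MSE at most $C_\nu\sqrt K\,\mathcal L^*(a)$ under every $P_{\theta,a}$. Conversely, if all $\nu_k=1$, every estimator satisfies*

$$\sup_{\theta,a}\ \mathrm{MSE}/\mathcal L^*(a)\ge c\sqrt K.$$

By Proposition 4.1, with a large fixed $B$, this ratio is at least of order $K$ for the estimators of [A] with fixed tuning constants.

Finally, we return to private data. Apply Algorithm 1 with (3.3) to $Y_k=\sqrt{n_0}\,\widehat\theta_k/\widehat\sigma_0$ and transform back, obtaining $\widehat\theta$ and $I$. This is post-processing, so every site keeps its privacy guarantee.

**Corollary 4.1** (Private quantiles). *Under Assumption A.1, $I$ has the length of the target-only Wald interval. There is $\Gamma\ge0$ such that, for every $M<\infty$,*

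$$\liminf_N\mathbb P(\theta_0\in I)\ge1-\alpha+\Gamma,\qquad\limsup_N\mathbb E\min\{n_0(\widehat\theta-\theta_0)^2/\sigma_0^2,\,M\}\le1-\Gamma.$$

*If $b_1,b_2,b_3=O(N^{-1/2})$, one can take $\Gamma>0$.*

The strict gain covers the regime $b_k\asymp N^{-1/2}$, which the efficiency theorem of [A] excludes.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates Theorem 4.3 with $d=K$, after applying Jensen's inequality. We take $\nu_k^2=1/3$, matching the simulation design of [A], and $a_k=B$. The entries are proved upper bounds, rounded up. No simulations were run.

| $K$ | $B=0$ | $B=1$ | $B=3$ | $B=10$ |
|---|---|---|---|---|
| 3 | 0.971 | 0.973 | 0.984 | 0.998 |
| 10 | 0.651 | 0.669 | 0.766 | 0.946 |
| 30 | 0.319 | 0.336 | 0.448 | 0.812 |
| 100 | 0.114 | 0.122 | 0.182 | 0.540 |

Table 1: Bounds on the MSE of $\widehat\theta_{\rm pool}$ relative to the target-only estimator.

## 6 CONCLUDING REMARK

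Negative transfer can be avoided for a single quantile as soon as three sources have shifts whose directions are not certain. There are three limitations. The guarantees average over the signs, and they cannot hold for each realized sign vector. The constants in Theorems 4.1, 4.4 and 4.5 are far from practical, so (3.4) is the rule suited to applications. Finally, the results for growing $K$ are proved in model (3.2). Extending them to private stochastic gradient estimates would require a normal approximation that is uniform over the sites.

## A COMPLETE ASSUMPTIONS

**Assumption A.1.** *The number $K\ge3$ is fixed, and $n_k\asymp N=\sum_jn_j$. The source distributions depend on a random sign vector $\xi$ with $\mathbb P(\xi=v)\ge p$ for all $v$. Their shifts are $b_k=\xi_ka_{k,N}$, for arbitrary deterministic $a_{k,N}\ge0$. Given each value of $\xi$, the sites are independent, (3.1) holds with $\sigma_k>0$ not depending on $\xi$, and $\widehat\sigma_0\to\sigma_0$ in probability.*

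**Remark.** The last sentence is Assumption A.4 of [A], imposed for each sign vector. Variance estimation is required only at the target.

## B TECHNICAL LEMMAS

**Notation.** Write $\mathbb E_*$ and $\mathbb P_*$ for conditioning on $|X|$, and put $G(t)=g(X-t\mathbf 1)$. Constants $C,c>0$ may change from line to line.

Let $g$ and $h\ge1$ be continuous, with $h(x)=h(|x|)$ and $|h(x-t\mathbf 1)-h(x)|\le|t|$. Call $(g,h)$ *restoring* for a class of laws if there are $C_0\ge1$ and $c_0>0$ such that:

- **(R1)** $|g|\le C_0/h$;
- **(R2)** $G(t')-G(t)\le C_0(t'-t)$ whenever $t<t'$;
- **(R3)** $\mathbb E_*\{G(-t)-G(t)\}\ge t/h(X)^2$ for $0\le t\le c_0h(X)$, under every law in the class.

**Lemma B.1.** *Let $(g,h)$ be restoring for a class closed under rescaling. There are $A,\eta,\gamma>0$, depending only on $C_0,c_0,\alpha$, such that with $H=Ah(X/A)$,*

$$\mathbb E_*(\widehat\theta_g-\theta)^2\le1-\gamma/H^2,\qquad\mathbb P_*(\theta\in I_g)\ge1-\alpha+\gamma/H^2.$$

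*Proof.* By equivariance, take $\theta=0$. For $A\ge1$, the pair $(g_A,Ah(\cdot/A))$ is restoring with the same constants, so let $G$ now refer to $g_A$. We have $H\ge A$ and $|G(t)|\le C_0(1+|t|)/H$. Splitting the integral at $c_0H$ and using (R3),

$$\mathbb E_*ZG(Z)=-\int_0^\infty t\,\mathbb E_*\{G(-t)-G(t)\}\phi(t)\,dt\le-\frac1{H^2}\int_0^{c_0A}t^2\phi+\frac{2C_0}{c_0H^2}\int_{c_0A}^\infty t^2(1+t)\phi.$$

For large $A$ this is at most $-1/(4H^2)$. The estimation error is $Z+\eta G(Z)$, so its conditional second moment is at most $1-(\eta/2-4C_0^2\eta^2)/H^2$.

If $\eta C_0<1$, then $t\mapsto t-\eta G(t)$ is an increasing bijection by (R1) and (R2). Thus $I_g$ is well defined, and it covers $0$ exactly when

$$-z-\eta G(-z)\le Z\le z-\eta G(z).\tag{B.1}$$

Take $c_0A\ge z$. By Taylor's formula, $|\phi'|\le1$ and (R3), this event has conditional probability at least

$$1-\alpha+\{\eta z\phi(z)-\eta^2C_0^2(1+z)^2\}/H^2.$$

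A small $\eta$ proves both claims. ∎

**Lemma B.2.** *A positive multiple of $g$ in (3.3), with $h(x)=1+\|x\|_\infty$, is restoring for the $p$-reversible laws on $\mathbb R^3$.*

*Proof.* Put $\mu_0=\mu_{1,0}$ and $\mu_j=\mu_{j,\ell}$, so that $\mu_{j,0}=\mu_{j-1}$. Since $\sum_jv_jv_j^\top=4I$, we have $\mu_4(x)=\Lambda^{-3}\mu_0(x/\Lambda)$. The heat equation $\partial_s\mu_{j,s}=\frac12\partial_{v_j}^2\mu_{j,s}$ gives

$$\partial_{\mathbf 1}g_0(x)=\sum_{j=1}^4p^{-j}(\mu_{j-1}-\mu_j)(v_j\circ x).$$

For $f\ge0$, let $\bar f(x)=\sum_{v\in\{\pm1\}^3}f(v\circ x)$. Reversibility implies $p\bar f(X)\le\mathbb E_*f(v_j\circ X)\le\bar f(X)$. The resulting lower bound telescopes:

$$\mathbb E_*\partial_{\mathbf 1}g_0(X)\ge\sum_{j=1}^4\big(p^{-(j-1)}\bar\mu_{j-1}-p^{-j}\bar\mu_j\big)(X)=8\Big\{\mu_0(X)-\frac{\mu_0(X/\Lambda)}{2\Lambda^2}\Big\}.\tag{B.2}$$

The function $g_0$ is a Schwartz function. Hence, for $l=0,1,2$,

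$$|\partial_{\mathbf 1}^lg(x)|\le C\sum_{i\ge0}\Lambda^{-i(l+1)}\big(1+\|x\|_\infty/\Lambda^i\big)^{-4}\le Ch(x)^{-l-1}.$$

This justifies termwise differentiation and proves (R1) and (R2). Apply (B.2) to $X/\Lambda^i$, multiply by $\Lambda^{-2i}$, and sum. Each negative term is half of the next positive term, so

$$\mathbb E_*\partial_{\mathbf 1}g(X)\ge4\sum_{i\ge0}\Lambda^{-2i}\mu_0(X/\Lambda^i)\ge c/h(X)^2.$$

The last step keeps only the first $i$ with $\Lambda^i\ge h(X)$. For $0\le t\le h(X)/2$, Taylor's formula gives

$$G(-t)-G(t)\ge2t\,\partial_{\mathbf 1}g(X)-Ct^2/h(X)^3.$$

Thus $g/c$ satisfies (R3) with a small $c_0$. ∎

**Lemma B.3.** *The function $g$ in (3.5), with $h(x)=1+|x|_{(m)}$, is restoring for symmetric laws, with $C_0=3$ and $c_0=1/20$.*

*Proof.* (R1) is immediate. The integrand defining $G(t)$ is nonincreasing in $t$, and moving the lower limit by $u$ changes the integral by at most $3|u|$. This gives (R2).

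Let $h=h(X)$ and $0\le t\le h/20$. Replacing both lower limits in $G(-t)-G(t)$ by $h$ costs at most $12t/h^2$. The resulting integrand is nonnegative.

For $s\in[h,2h]$, at least $m$ of the functions $u\mapsto(X_k+u)/(s+|X_k+u|)$ have slope at least $1/(18h)$ on $[-t,t]$. Hence

$$T_s(X+t\mathbf 1)-T_s(X)\ge20t/h,\qquad T_s(X)-T_s(X-t\mathbf 1)\ge20t/h.$$

Here $20t/h\le1$, and $\mathbb P_*(|T_s(X)|\le2)\ge3/4$ by Chebyshev's inequality. The two truncated values therefore differ by at least $30t/h$ in conditional mean. Integrating against $s^{-2}ds$ over $[h,2h]$ gives $15t/h^2$, which proves (R3). ∎

**Lemma B.4.** *In Section 3.4, let $K\ge360^2$, $\theta=0$, and let $X$ be symmetric. Put $H=H(X)$, $\kappa=J(X)/\sqrt K$ and $W=1+Z^2+\sup_sT_s(X)^2$. Then $\mathbb P_*(W>w)\le Ce^{-cw}$. If $\kappa\ge722$, then for all $t$, with $v=H\min(|t|,H)$,*

$$R(t)\ge\frac c{(H+|t|)^2},\qquad R(t)\ge\frac c{H^2}\exp\Big(\frac{t^2}{16}+c\kappa^2v^2-\frac W4\Big).\tag{B.3}$$

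*Proof.* Order the sources by decreasing $|X_k|$. The coefficients $|X_k|/(s+|X_k|)$ are then nonincreasing and lie in $[0,1]$. Summation by parts bounds $\sup_s|T_s(X)|$ by $K^{-1/2}\max_j|\sum_{k\le j}\xi_k|$. Hoeffding's maximal inequality gives the tail bound.

Let $L=H+|t|$, so that $L\ge H(X-t\mathbf 1)$. For $s\in[L,2L]$,

$$|T_s(X-t\mathbf 1)-T_s(X)|\ge\frac1{\sqrt K}\sum_k\frac{|t|L}{(3L+|X_k|)^2}.$$

If $|X_k|\ge|X|_{(m)}$, then $3L+|X_k|\le4A(L/H)(1+|X_k|)$. These indices contribute at least $J(X)-m\ge J(X)/2$ to $J(X)$. The right side is therefore at least $c\kappa|t|H^2/L\ge c\kappa v/2$.

Restricting the integral in $R(t)$ to $[L,2L]$ gives

$$R(t)\ge\frac\gamma{8L^2}\exp\Big\{\frac{(Z-t)^2}4+\frac14\inf_{L\le s\le2L}T_s(X-t\mathbf 1)^2\Big\}.$$

This implies the first bound. For the second, apply $(x+y)^2\ge x^2/2-y^2$ to both squares and use $L^2\le CH^2e^{t^2/16}$. ∎

## C PROOF OF THE MAIN THEORETICAL RESULTS

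### C.1 PROOF OF PROPOSITION 4.1

Put $\omega(u)=\{1+\lambda(|u|+\sqrt2\,\mathcal C)^2\}^{-1}$ and $\psi(u)=u\omega(u)$. The case $\mathcal C=0$ is the adaptive estimator. The error is $Z+G(Z)$, where

$$G(t)=\frac{\sum_k\psi(X_k-t)}{1+\sum_k\omega(X_k-t)}.$$

As $|u|\to\infty$, we have $\psi(u)\sim1/(\lambda u)$, $\omega(u)\sim-\psi'(u)\sim1/(\lambda u^2)$ and $\omega'(u)=O(|u|^{-3})$. For fixed $K$, it follows that $BG(Z)\to\sum_k\xi_k/\lambda$ and $B^2G'(Z)\to K/\lambda$. The limits pass through expectations, because $G$ and $G'$ are bounded and a noise variable exceeds $B/4$ with exponentially small probability. Stein's identity, $\mathrm{MSE}-1=\mathbb E\{G(Z)^2+2G'(Z)\}$, gives the first claim.

For fixed $B$ and $Z$, the law of large numbers shows that, as $K\to\infty$,

$$G(Z)\to\frac{\mathbb E_\varepsilon\{\psi(B+\varepsilon-Z)-\psi(B+\varepsilon+Z)\}}{\mathbb E_\varepsilon\{\omega(B+\varepsilon-Z)+\omega(B+\varepsilon+Z)\}}.$$

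This ratio tends to $Z$ as $B\to\infty$, so the error tends to $2Z$. Apply Fatou's lemma twice. ∎

### C.2 PROOF OF THEOREM 4.1

Combine Lemmas B.1 and B.2, absorbing the positive multiple into $\eta$. Here $H=A+\max_{k\le3}|X_k|$. ∎

### C.3 PROOF OF THEOREM 4.2

**Step 1: a prior with small energy.** Choose an even probability density $w$ that vanishes on $[-1,1]$ and has $\sqrt w\in C_c^\infty$. For $T\ge\max(B,1)$, let $w_T=T^{-1}w(\cdot/T)$. Let $\zeta\in C_c^\infty(\mathbb R^j)$ be radial and equal to $1$ on the ball of radius $\|a^0\|+1$. Since $j\le2$, a logarithmic cutoff makes $\int\|\nabla\zeta\|^2$ arbitrarily small.

Give $(\theta,b)$ the finite measure with density

$$w_T(\theta)\,\zeta(b_1,\dots,b_j)^2\prod_{k>j}w_T(b_k).$$

It is sign-invariant in $b$, so the induced measure $M$ on the data is a mixture of the laws $P_{\theta,a}$. Let $q$ be the density of $b$ convolved with the source noise, and put $f_y(t)=\{w_T(t)q(y-t\mathbf 1)\}^{1/2}$. The joint density of $(\theta,Y_0,Y)$ is $f_y(t)^2\phi(y_0-t)$. Convolution does not increase Fisher information, so

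$$\mathcal E:=\iint f_y'(t)^2\,dt\,dy\le C\Big(\int\|\nabla\zeta\|^2+T^{-2}\int\zeta^2\Big).$$

Choosing first $\zeta$ and then $T$ makes $\mathcal E$ arbitrarily small.

Let $M_0$ be the probability mixture obtained by giving $(b_1,\dots,b_j)$ the law of $\xi\circ a^0$ instead. It mixes only laws indexed by $\Theta$. A fixed Gaussian density $n$ satisfies $\int_{\|u\|\le1}n(x-u)\,du\ge c\,n(x)$, as pairing $u$ with $-u$ shows. Hence $M\ge cM_0$, with $c$ independent of $\zeta$ and $T$.

**Step 2: estimation.** Let $\delta_*$ be the posterior mean. Integration by parts and Cauchy–Schwarz give $\int(\delta_*-Y_0)^2dM\le4\mathcal E$. The integrated risk of $\delta$ is at most that of $Y_0$, so $\int(\delta-\delta_*)^2dM\le4\mathcal E$ as well. Thus $\int(\delta-Y_0)^2dM_0\le C\mathcal E$, which proves (a).

**Step 3: intervals.** Let $I_0=[y_0-z,y_0+z]$ and $\Delta=I\triangle I_0$. Define

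$$D=\int(\mathbf 1_{I_0}-\mathbf 1_I)\phi(t-y_0)\,dt=\int_\Delta|\phi(t-y_0)-\phi(z)|\,dt+\phi(z)(2z-|I|).$$

Since $|\phi(u)-\phi(z)|\ge c\min(1,\big||u|-z\big|)$, we have $c\min(|\Delta|,1)^2\le D\le1$.

Put $V=\sup_u|f_y(y_0+u)-f_y(y_0)|e^{-u^2/8}$. Cauchy–Schwarz gives $V^2\le C\int e^{-u^2/8}f_y'(y_0+u)^2du$, so $\iint V^2\,dy_0\,dy\le C\mathcal E$. Integrate the coverage condition and expand $f_y(t)^2$ about $f_y(y_0)$:

$$0\le\iiint(\mathbf 1_I-\mathbf 1_{I_0})\phi(t-y_0)f_y(t)^2\le\iint\big\{-Df_y(y_0)^2+C\sqrt D\,f_y(y_0)V+CV^2\big\}.$$

It follows that $\iint Df_y(y_0)^2\le C\mathcal E$. The density of $M$ is at most $2f_y(y_0)^2+CV^2$, so $\int D\,dM\le C\mathcal E$. Therefore $\int(2z-|I|)\,dM_0\le C\mathcal E$, which proves (b). ∎

### C.4 PROOF OF THEOREM 4.3

Condition on $X$. Put $\mu=\bar X$, $S=Z-\mu$, $\beta=d+7+Q-\mu^2>3$ and $V=\beta+S^2$. The error is $Z-(d-2)S/V$, so Stein's identity gives

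$$\mathrm{MSE}-1=(d-2)\,\mathbb E\{(d+2)S^2/V^2-2/V\}.\tag{C.1}$$

By Jensen's inequality, $\mathbb E(1/V\mid X)\ge1/(d+8+Q)$. Next, write $u=s/(1+2s)$. Differentiating the Laplace transform of $S^2$ gives

$$\mathbb E(S^2e^{-sS^2}\mid X)\le(1+\mu^2)(1+2s)^{-3/2}e^{-\mu^2u}.$$

Use $V^{-2}=\int_0^\infty se^{-sV}ds$, change variables to $u$, and note that $(1+2s)^{3/2}\le e^{3s}$ and $s\ge u$. This yields

$$\mathbb E(S^2/V^2\mid X)\le(1+\mu^2)\int_0^{1/2}u(1+2s)^{3/2}e^{-\beta s-\mu^2u}\,du\le\frac{1+\mu^2}{(d+4+Q)^2}.$$

Given $Q$, the right side has mean at most

$$\frac{d+Q}{d(d+4+Q)^2}\le\frac1{d(d+8+Q)}.$$

Substituting both bounds into (C.1) proves the theorem. ∎

### C.5 PROOF OF THEOREM 4.4

For $K<360^2$, we have $J(X)^2/K<360^2$. All claims then follow from Theorem 4.1 after enlarging $C$. So let $K\ge360^2$. The sets $\mathcal S$ and $I_{\rm clip}$ are equivariant and $\delta$ is arbitrary, so we may take $\theta=0$.

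**Step 1: safety.** Given $|X|$, each $T_s(X)$ is $1$-sub-Gaussian, so $\mathbb E_*e^{T_s(X)^2/4}\le\sqrt2$. Also $\mathbb Ee^{Z^2/4}=\sqrt2$. Hence $\mathbb E_*e(Z,X)\le1$ and $\mathbb E_*R(0)\le\gamma/(2H^2)$.

The constraint at $t=0$ gives $\delta_{\rm clip}^2\le\widehat\theta_g^2+R(0)$. By Lemmas B.1 and B.3, $\mathbb E_*\delta_{\rm clip}^2\le1-\gamma/(2H^2)$. Markov's inequality likewise gives $\mathbb P_*(0\in I_{\rm clip})\ge1-\alpha+\gamma/(2H^2)$.

**Step 2: the cost of clipping.** Let $\varrho=\operatorname{dist}(0,\mathcal S)$. Projection onto an interval satisfies $|\delta_{\rm clip}|\le\max(|\delta|,\varrho)$. It therefore suffices to prove $\mathbb E_*\varrho^2\le Ce^{-c\kappa^2}$. When $\kappa$ is below a fixed constant $\kappa_0$, this follows from $\varrho\le|\widehat\theta_g|$.

Let $\kappa\ge\kappa_0\ge722$. The constraint indexed by $t$ defines an interval that contains $t$, and that contains $0$ if $R(t)\ge t^2$. Hence $\varrho\le\sup\{|t|:R(t)<t^2\}$, where $\sup\emptyset=0$.

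Take such a $t$. The first bound in (B.3) gives $v\ge c$. Since $H|t|\le v(1+|t|)$, the second bound gives

$$t^2/16+c\kappa^2v^2\le W/4+\log(CH^2t^2)\le W/4+C+v^2+t^2/32.$$

For large $\kappa_0$ this forces $t^2+\kappa^2\le CW$. Thus $\varrho^2\le CW\,\mathbf 1\{CW\ge\kappa^2\}$, and the tail bound for $W$ completes the step.

**Step 3: length.** The bound $2z$ always holds, and it settles the case $\kappa<\kappa_0$. Otherwise, $R(t)\le1$ and (B.3) imply

$$t^2+\kappa^2v^2\le C(W+\log H).$$

If $|t|\le H$, then $v=H|t|$, so $t^2\le CW/\kappa^2$. If $|t|>H$, then $v=H^2$. For large $\kappa_0$ the logarithm is absorbed, leaving $t^2+\kappa^2\le CW$. In both cases $|t|\le CW/\kappa$, so $\mathbb E_*|I_{\rm clip}|\le C/\kappa$. ∎

### C.6 PROOF OF THEOREM 4.5

**Upper bound.** Let $\delta$ be the unique solution of $t=Y_0+T_1(Y-t\mathbf 1)$, and take $\theta=0$. Put $\kappa=J(X)/\sqrt K$. Since $(2+|x|)^2\le5(1+x^2)$, monotonicity gives

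$$|\delta|+\tfrac15\kappa\min(|\delta|,1)\le F:=|Z+T_1(X)|.$$

Hence $|\delta|\le\min\{F,\,5(F+F^2)/\kappa\}$. The variable $F$ is conditionally sub-Gaussian, so $\mathbb E_*\delta^2\le C\min(1,\kappa^{-2})$. By Theorem 4.4, $\delta_{\rm clip}$ has MSE below $1$ and at most $C\,\mathbb E\min(1,\kappa^{-2})$.

Under $P_{\theta,a}$, the variable $J(X)$ is a sum of independent terms in $[0,1]$. Its mean is at least $c_\nu J^*$ by Jensen's inequality. By Chebyshev's inequality, it falls below half its mean with probability at most $C_\nu/J^*$. Therefore

$$\mathrm{MSE}(\delta_{\rm clip})\le C_\nu\min\Big\{1,\frac K{J^{*2}}+\frac1{J^*}\Big\}\le\frac{C_\nu\sqrt K}{1+J^*}.$$

**Lower bound.** Draw $\theta$ uniformly from $\{0,1\}$, and draw the $b_k$ independently from $\mathcal N(0,K)$. This is a mixture of the laws $P_{\theta,a}$. Given $\theta$, the data are Gaussian, and the two laws have squared Mahalanobis distance $1+K/(K+1)\le2$. Every estimator therefore errs by at least $1/2$ with probability at least $\Phi(-1/\sqrt2)>0.23$.

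The number of $k$ with $|b_k|\le1$ is binomial with mean at least $0.48\sqrt K$. So $J^*\ge\sqrt K/5$ with probability tending to one. It follows that $\mathbb E\{(1+J^*)(\delta-\theta)^2\}\ge c\sqrt K$ for large $K$. For bounded $K$, the same bound follows from $J^*\ge0$. The supremum in the theorem is at least this average. ∎

### C.7 PROOF OF COROLLARY 4.1

From any subsequence, extract a further one along which the law of $\xi$, the ratios $n_0/n_k$, and the numbers $\sqrt{n_0}\,a_{k,N}/\sigma_0\in[0,\infty]$ all converge. By Assumption A.1, the vector $\sqrt{n_0}(\widehat\theta_k-\theta_0)_{0\le k\le3}/\widehat\sigma_0$ converges in law in $\mathbb R\times[-\infty,\infty]^3$. Its limit $(Z,X)$ has $Z$ standard normal and independent of $X$.

By (R1), $g_A$ extends continuously to $[-\infty,\infty]^3$, with value zero when a coordinate is infinite. The standardized error therefore converges in law to $Z+\eta G(Z)$. The coverage probability converges to that of (B.1), whose boundary has probability zero.

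If some limiting magnitude is infinite, then $G=0$, so the limiting MSE and coverage are $1$ and $1-\alpha$. Otherwise $X$ is $p$-reversible and Theorem 4.1 applies. When the three shifts are $O(N^{-1/2})$, the gain in that theorem is bounded away from zero over all subsequential limits. ∎
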